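# The Price of Scores in Cascading Bandits with Noisy Observations: Optimal Rules and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascading bandits with false positives, no per-arm score identifies the optimal shortlist of $K$ out of $L$ arms. We ask how much reward a score must lose, and how many scores it takes to recover the loss. For every $K$ and position cost $\tau$, we construct a score that is best in a strong sense: sorting by it achieves every multiplicative, additive or mixed worst-case guarantee that any selection score achieves, even if the competitor orders its selection optimally. Its approximation ratio has a closed form, which is $2-1/K$ at $\tau=0$ and tends to $5/4$ at $\tau=1/K$. We also find the exact price of ordering scores when $L=K$. If $d$ scores each nominate their top $K$ arms, the best achievable ratio is $1+\Theta(d^{-2})$, with constants independent of $L$, $K\ge3$ and $\tau$. Finally, we give a UCB scheme whose worst-case per-round regret converges to the smallest value that a score allows.

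## I. Introduction

Cascading bandits (Kveton et al., 2015) model the online learning of a list that is examined from the top until an item is accepted. Their algorithms are simple because the best list is found by giving each item a number and sorting.

Kaluguri and Karamchandani (2026) added position costs and a noisy acceptance signal, as in a cascade of language models screened by imperfect judges. They showed that sorting stays optimal when there are no false positives or when all arms share a channel. In general there is no exact selection score, and with costs there is no exact ordering score either. In their experiments, sorting by $\mathbb P(Y=1)$ or by $\mathbb P(X=1\mid Y=1)$ incurs linear regret.

In this work, we quantify that impossibility. Scores remain useful when they are inexact, since arms can be evaluated separately and a new arm needs only one comparison with each current member of the list. Is there a best score, and what does it lose? How fast does the loss vanish when several scores retrieve candidates for a final optimization?

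The reward function is a case of the cascade model with position-dependent multipliers of Kempe and Mahdian (2008). Approximation algorithms for that model (Brubach et al., 2019; Chen et al., 2020) optimize over all arms jointly, while an exact ordering index is known for geometric multipliers. At $\tau=0$, the problem is to maximize an expected maximum, for which Kleinberg and Raghu (2015) and Sekar et al. (2016) obtained constant factors with "test scores". The closest sharp result is that of Hamza et al. (2008); see also Hamza and Sudbury (2011). They prove that mixing $K$ distributions beats the best unmixed choice by a factor of at most $2-1/K$. Our extremal instance at $\tau=0$ is essentially theirs. Their inequality does not analyze a selection rule, and none of these works on expected maxima involves ordering or position costs.

### A. Our Contributions

**A best score.** Theorem 1 characterizes all pairs $(\alpha,\beta)$ for which some score guarantees $R^\star\le\alpha R+\beta$. One explicit score attains all of them. Corollary 1 and Theorem 2 give the exact ratio in each no-score regime.

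**The number of scores.** Theorems 3 and 5 show that $\Theta(\eta^{-1/2})$ scores are necessary and sufficient for relative loss $\eta$. There are no logarithmic factors, and the number does not grow with $K$ or $L$.

**Online guarantees.** Theorem 4 carries the additive guarantees over to unknown parameters.

## II. Problem Formulation

We use the model of Kaluguri and Karamchandani (2026), with $2\le K\le L$ and $\tau\in[0,1/K]$. The arms are independent. Arm $i$ has a state $X_i\sim\mathrm{Bernoulli}(\mu_i)$ and a binary signal $Y_i$, with false-positive rate $\epsilon_{0,i}$ and false-negative rate $\epsilon_{1,i}$. A shortlist $\pi$ of $K$ distinct arms is scanned until the first positive signal. If this occurs at position $m$, the state $X_{\pi(m)}$ is revealed and the reward is $w_mX_{\pi(m)}$, where $w_m\triangleq1-m\tau$. We set $w_m=0$ for $m>K$.

Let $r_i\triangleq\mathbb P(X_i=1,Y_i=1)$ and $g_i\triangleq\mathbb P(Y_i=0)$. The expected reward is
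$$R(\pi)=\sum_{m=1}^K w_mP_m\,r_{\pi(m)},\qquad P_m\triangleq\prod_{j<m}g_{\pi(j)},$$
and $R^\star\triangleq\max_\pi R(\pi)$. The suffix values are $V_m=w_mr_{\pi(m)}+g_{\pi(m)}V_{m+1}$, with $V_{K+1}=0$. They satisfy $0\le V_m\le w_m$. We describe an arm by its pair $(r,g)$. Every pair with $r,g\ge0$ and $r+g\le1$ occurs, already with $\epsilon_1=0$.

A **score** is any real function of $(\mu,\epsilon_0,\epsilon_1)$, and may depend on $K$ and $\tau$. Ties are broken by arm index. The **pool** of $d$ scores is the union of their top-$K$ sets. The **price of $d$ scores** is
$$\Gamma_d\triangleq\inf_{s_1,\dots,s_d}\ \sup_{\text{instances with }R^\star>0}\ \frac{R^\star}{\max_{\pi\subseteq\text{pool}}R(\pi)}.$$
Thus $\Gamma_1$ is the price of a selection score followed by optimal ordering.

## III. Score-Based Shortlist Policies

### A. A Single Score

For $a\in[0,1]$, the **clean** arm $A(a)\triangleq(a,1-a)$ has no false positives. A list of $K$ copies of it earns
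$$\theta(a)\triangleq\sum_{m=1}^K w_m\,a(1-a)^{m-1}.$$
The **unscreened** arm $B(a)\triangleq(b(a),0)$, with $b(a)\triangleq\theta(a)/w_1$, is always accepted. It also earns $\theta(a)$. A list that starts with $k-1$ copies of $A(a)$ and then $B(a)$ earns
$$\gamma_k(a)\triangleq\sum_{m<k}w_m\,a(1-a)^{m-1}+w_k(1-a)^{k-1}b(a).$$

**Definition 1.** The score $s^\star(r,g)$ is the unique $a\in[0,1-g]$ such that
$$w_1r+g\sum_{m=2}^Kw_m\,a(1-a)^{m-2}=\theta(a).\tag{1}$$
The shortlist $\pi^s$ consists of the top $K$ arms in decreasing order of $s^\star$.

In words, the arm can replace the head of a list of clean arms of quality $a$ without changing the reward. This is a calibration in the spirit of Gittins (1979). The root can be found by bisection (Lemma 1). On clean arms, $s^\star=r$ is the known exact score.

**Theorem 1 (A Uniformly Best Score).** *For $\alpha,\beta\ge0$, the following are equivalent.*

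1. *$R^\star\le\alpha R(\pi^s)+\beta$ on every instance.*
2. *Some selection score, followed by optimal ordering, has this guarantee on every instance with $L=2K$.*
3. *$\gamma_k(a)\le\alpha\theta(a)+\beta$ for all $a\in[0,1]$ and $k\in[K]$.*

*Proof sketch.* The full proof is in Appendix A. Each arm is a mixture of a clean arm and an unscreened arm with the same score. Revealing the component can only help the oracle, and it leaves the sorted order unchanged. This step resembles the balayage argument of Hill and Kertz (1981). The resulting instances reduce to a single score level. ∎

**Corollary 1 (Exact Prices).** *Sorting by $s^\star$ attains the best ratio*
$$\Gamma_1=\max_{k\in[K]}\left\{\frac{1-k\tau}{1-\tau}+\frac{(k-1)(2-k\tau)}{K\,(2-(K+1)\tau)}\right\}\tag{2}$$
*and the best additive loss $\beta^\star\triangleq\max_{a,k}(\gamma_k(a)-\theta(a))$. At $\tau=0$, it satisfies*
$$1-R(\pi^s)\le(1-R^\star)^{K/(2K-1)},\tag{3}$$
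*and no score improves (3) at any reward level.*

As $K\to\infty$ with $K\tau\to c$, the ratio (2) tends to $2-c$ for $c\le2-\sqrt2$. For larger $c$, it tends to $(\omega+1/\omega)/2$, where $\omega=c-c^2/2$. At $\tau=0$, we have $\beta^\star\to1/4$.

**Remark 1 (Small False-Positive Rates).** The limiting ratios do not depend on having judges that always accept. Fix $\epsilon>0$, and replace $B(a)$ by an arm with $\epsilon_0=\epsilon$ and $\epsilon_1=0$ whose $K$ copies earn $\theta(a)$. As $a\to0$, the term $w_k/w_1$ in (2) becomes
$$\frac{\sum_{j\ge0}w_{k+j}(1-\epsilon)^j}{\sum_{j\ge0}w_{1+j}(1-\epsilon)^j}.$$
The two expressions have the same limit whenever $k/K\to t<1$.

### B. Ordering Alone

**Theorem 2 (Price of Ordering Scores, $L=K$).** *Let $L=K$ and $\tau>0$. The best worst-case ratio of an ordering score is*
$$1+\frac{\tau^2\lfloor(K-1)^2/4\rfloor}{(1-\tau)(2-K\tau)}.$$
*It is attained by $r/(1-g+hg)$, where $h=2\tau/(2-K\tau)$.*

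*Proof sketch.* This is the geometric-discount index, tuned so that an unscreened arm is worth the same in the first and last positions. Appendix B compares the lists one score level at a time. ∎

### C. Several Scores

For $y>0$ and an integer $n\ge1$, define
$$s_y(r,g)\triangleq\frac{r}{\sqrt{(1-g)^2+y^2(1+g)^2}},\qquad \mathcal Y_n\triangleq\Big\{\frac jn,\ \frac{j^2}{n^2K},\ \frac{n^4}{j^4K}: j\in[n]\Big\}.$$

**Theorem 3 (Upper Bound for $d$ Scores).** *There is an absolute constant $C$ such that $\Gamma_d\le1+C/d^2$ for all $d$, $K$ and $\tau$. For $d$ above an absolute constant, the scores $s_y$ with $y\in\mathcal Y_{\lfloor d/3\rfloor}$ achieve this.*

*Proof sketch.* The full proof is in Appendix C. An arm outside the pool can be exchanged for an unused arm that outranks it in a score of our choice. The level sets of $s_y$ are curved, so the loss is quadratic in the grid spacing, as in Dudley's (1974) approximation of convex bodies. A uniformly fine grid would cost a factor $\log K$, so our grid is coarse at intermediate scales. A concave penalty on the number of outside arms controls the resulting errors. ∎

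## IV. Online Scheme & Regret Bound

Let $\delta_i\triangleq1-r_i-g_i=\mathbb P(X_i=0,Y_i=1)$. Suppose that arm $i$ has been reached $N_i$ times, with empirical frequencies $\hat r_i$ and $\hat\delta_i$.

**Algorithm 1 (Top-$K$-$s^\star$-UCB).** In each of $T\ge2$ rounds:

1. For each arm, set $\rho_i=\sqrt{2\log T/N_i}$, which is $\infty$ if $N_i=0$.
2. Set $\bar\delta_i=(\hat\delta_i-\rho_i)^+$, $\ \bar r_i=\min\{\hat r_i+\rho_i,\,1-\bar\delta_i\}$ and $\bar g_i=1-\bar r_i-\bar\delta_i$.
3. Play the top $K$ arms in decreasing order of $s^\star(\bar r_i,\bar g_i)$, and update the arms reached.

**Theorem 4 (Regret Upper Bound).** *The regret $\mathcal R(T)=\sum_t(R^\star-R(\pi_t))$ of Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(T)]\le\beta^\star T+4\sqrt{2LKT\log T}+2L.$$
*If Step 3 instead plays the optimistically best shortlist in the pool of Theorem 3, the bound holds with $C/d^2$ in place of $\beta^\star$.*

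The proof, in Appendix D, is the usual optimism argument with observation probabilities (Wang and Chen, 2017).

## V. Lower Bounds

The slope $\beta^\star$ is the best possible for a score. Suppose that a learner selects the top-$K$ set of a fixed score in all but $o(T)$ rounds, in expectation. On the instance in Appendix A.2, with $a$ attaining $\beta^\star$, its regret is at least $\beta^\star T-o(T)$. The rate in Theorem 3 is also optimal.

**Theorem 5 (Lower Bound for $d$ Scores).** *There is an absolute constant $c_0>0$ such that $\Gamma_d\ge1+c_0/d^2$ for all $d\ge1$, $K\ge2$ and $\tau\le\min\{1/K,1/3\}$.*

The extra condition on $\tau$ matters only for $K=2$. Some such condition is needed, since the second position is worthless at $\tau=1/2$.

*Proof sketch.* The full proof is in Appendix E. We place many arm types on a parabola, and the pool retains at most $d$ of them. One unscreened arm then shifts the continuation values, so that many positions prefer a missing type. ∎

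## VI. Conclusion

Noisy cascades have no exact score, but they have one that is best for all affine worst-case guarantees. With $d$ scores, the loss falls at the rate $d^{-2}$. We have not optimized the constants in Theorems 3 and 5, and they are far apart. The exact value of $\Gamma_2$ is open, as is the exact price at finite $K$ when false-positive rates are capped.

# Appendix

## A. Proof of Theorem 1 and Corollary 1

### A.1 Auxiliary Lemmas

Summation by parts gives $\theta(a)=\sum_m(w_m-w_{m+1})(1-(1-a)^m)$. Hence $b$ increases strictly from $0$ to $1$.

**Lemma 1 (Mixture Representation).** *Equation (1) has a unique root $a\in[0,1-g]$, and $(r,g)$ is a convex combination of $A(a)$ and $B(a)$.*

*Proof.* For fixed $a$, equation (1) describes a line through $A(a)$ and $B(a)$. If $g=0$, it reads $r=b(a)$, and the claim follows.

If $g>0$, put $p=g/(1-a)\in(0,1]$. Then (1) says that $(r,g)=pA(a)+(1-p)B(a)$, or equivalently $r=F(a)\triangleq pa+(1-p)b(a)$. We have $F(0)=0$, $F(1-g)=1-g$, and
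$$F'(a)=(1-p)\,b'(a)+p\,\frac{1-b(a)}{1-a}>0.\qquad∎$$

**Lemma 2.** *For $1\le k\le K+1$, we have $\gamma_k(a)\ge\theta(a)$.*

*Proof.* With $q=1-a$,
$$\gamma_k(a)-\theta(a)=a\,q^{k-1}\sum_{j\ge0}\Big(\frac{w_kw_{1+j}}{w_1}-w_{k+j}\Big)q^j.\tag{4}$$
If $k+j\le K$, then $w_kw_{1+j}-w_1w_{k+j}=(k-1)j\tau^2\ge0$. Otherwise $w_{k+j}=0$. ∎

### A.2 Necessity

Statement 1 implies statement 2 because $\alpha\ge0$. Now assume statement 2, and take $K$ copies of $A(a)$ followed by $K$ copies of $B(a)$. Any score selects $K$ arms of one kind and earns $\theta(a)$, while $R^\star\ge\gamma_k(a)$. This gives statement 3.

### A.3 Sufficiency

Assume statement 3. It also holds for $k=K+1$, since $\gamma_{K+1}=\gamma_1=\theta$. Index the arms so that their scores satisfy $a_1\ge\dots\ge a_L$ and $\pi^s=(1,\dots,K)$.

**Reduction to two kinds of arms.** Independently replace each arm $i$ by $A(a_i)$ or $B(a_i)$, with the probabilities from Lemma 1. The reward of a fixed list is affine in each arm's pair, so its expectation is unchanged. The expected optimum is therefore at least $R^\star$. It suffices to prove the guarantee for the list $(1,\dots,K)$ in each realized instance. If that instance has no unscreened arm, append $B(0)$.

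**Form of the optimum.** Let $j$ be the first unscreened arm, and put $a=a_j$ and $n=\min\{j-1,K\}$. Consider clean arms of qualities $c_1,\dots,c_{k-1}$ followed by $B(a)$. Here $k\le K+1$, and $k=K+1$ means that only clean arms are used. Denote the reward by $U_k(c)$. With $Q_m=\prod_{l\le m}(1-c_l)$, we have $U_1=w_1b(a)$ and, for $k\ge2$,
$$U_k(c)=w_1-\sum_{m=1}^{k-2}(w_m-w_{m+1})Q_m-\big(w_{k-1}-w_kb(a)\big)Q_{k-1}.$$
So $U_k$ is nonincreasing in every $Q_m$. Taking the best clean arms in decreasing order minimizes all the $Q_m$ at once.

Set $c_l=a_l$ for $l\le n$, and $c_l=a$ for $n<l\le K$. The $l$-th best clean arm has quality at most $c_l$. No unscreened arm is better than $B(a)$, and nothing after an unscreened arm is reached. Hence
$$R^\star\le\max_kU_k(c),\qquad R(1,\dots,K)=U_{n+1}(c).$$

**Reduction to one level.** Fix $k$, and let $D=U_k(c)-\alpha U_{n+1}(c)$ and $\ell=\min\{k-1,n\}$. Lowering $c_{\ell+1},\dots,c_n$ to $a$ leaves $U_k$ unchanged and cannot decrease $D$. Also, $D$ is affine in each of $c_1,\dots,c_\ell\in[a,1]$. We may therefore assume that each of these equals $a$ or $1$.

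- If one of them equals $1$, both lists stop within their common prefix. Then $U_k=U_{n+1}\in[0,w_1]$, so $D\le\max\{0,(1-\alpha)w_1\}$. This is at most $\beta$, by statement 3 at $a=1$.
- Otherwise, Lemma 2 gives $D=\gamma_k(a)-\alpha\gamma_{n+1}(a)\le\gamma_k(a)-\alpha\theta(a)\le\beta$. ∎

### A.4 Proof of Corollary 1

Taking $\alpha=1$ in Theorem 1 gives $\beta^\star$. Taking $\beta=0$ gives $\Gamma_1=\sup_{a>0,k}\gamma_k(a)/\theta(a)$. By (4),
$$\frac{\gamma_k(a)}{\theta(a)}=1+q^{k-1}\left[\frac{w_k}{w_1}-\frac{\sum_jw_{k+j}q^j}{\sum_jw_{1+j}q^j}\right],$$
and the bracket is nonnegative. The last fraction is the mean of the nonincreasing sequence $w_{k+j}/w_{1+j}$ under weights proportional to $w_{1+j}q^j$. Its derivative in $\log q$ is the covariance of that sequence with $j$, which is nonpositive. So the supremum is approached as $q\to1$. There the ratio equals $w_k/w_1+\sum_{m<k}w_m/\sum_mw_m$, which gives (2).

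At $\tau=0$, we have $\max_k\gamma_k=1-(1-\theta)^{2-1/K}$, a concave increasing function of $\theta$. Applying Theorem 1 to each of its tangent lines gives (3). The instances in A.2 attain equality at every level. ∎

## B. Proof of Theorem 2

Define
$$\psi_k\triangleq h\sum_{m<k}w_m+w_k=w_1+\frac{(k-1)(K-k)\tau^2}{2-K\tau},\qquad k\in[K].$$
Then $\min_k\psi_k=\psi_1=\psi_K=w_1$, and the claimed ratio is $\max_k\psi_k/w_1$.

**Upper bound.** Write $r_i=s_i(1-g_i+hg_i)$ and $I_z=\{i:s_i>z\}$. Then $R(\pi)=\int_0^\infty R_z(\pi)\,dz$, where
$$R_z(\pi)=\sum_{m:\,\pi(m)\in I_z}w_mP_m\big(1-g_{\pi(m)}+hg_{\pi(m)}\big).$$
Moving the arms of $I_z$ to the front, in the same relative order, cannot decrease $R_z$. The sorted list already has them in front.

For any list with $I_z$ in front, $R_z$ is the expectation of the following payment. It is $\psi_k$ if the cascade stops at a position $k\le|I_z|$, and $h\sum_{m\le|I_z|}w_m$ otherwise. The latter event has probability $\prod_{i\in I_z}g_i$ in every order. Two such lists therefore differ by a factor of at most $\max_k\psi_k/w_1$. Integrating over $z$ proves the bound.

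**Lower bound.** Take $K-1$ copies of $(h\varepsilon,1-h\varepsilon)$ followed by one arm $(\varepsilon,0)$. Placing the latter at position $k$ earns $\varepsilon\psi_k+O(\varepsilon^2)$. A score places it first or last. Let $\varepsilon\to0$. ∎

## C. Proof of Theorem 3

Put $n=\lfloor d/3\rfloor$ and $\eta=10^6/n^2$. Since $\Gamma_d\le\Gamma_1\le2$, we may assume that $d$ is large enough for $\eta\le10^{-4}$. Define
$$E(\xi)\triangleq\frac\eta K\big(1+(K\xi)^{5/3}\big).$$

### C.1 Exchanging One Arm

**Lemma 3 (Local Exchange).** *Fix an arm $(r,g)$ and $\lambda\in[0,1)$, and put $\xi=\frac{1-\lambda}{1+\lambda}$. Suppose that either $g\le1/2$ and $E=0$, or $E=E(\xi)\le\xi$. Then there is $y\in\mathcal Y_n$ such that every arm with $s_y(r',g')\ge s_y(r,g)$ satisfies*
$$(1+\eta)\,r'\ \ge\ \frac{r}{1-\lambda g}\,\big[1-\lambda g'-(1+\lambda)E\big].\tag{5}$$

*Proof.* Put $x=\frac{1-g}{1+g}$ and $x'=\frac{1-g'}{1+g'}$. Then $1-\lambda g=\frac12(1+\lambda)(1+g)(x+\xi)$, and likewise for $g'$. The score inequality reads
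$$r'\ge\frac r{1-\lambda g}\cdot\frac{(1+\lambda)(1+g')}2\cdot\frac{(x+\xi)\sqrt{x'^2+y^2}}{\sqrt{x^2+y^2}}.$$
By Cauchy–Schwarz, $y(x'+\xi-E)\le\sqrt{x'^2+y^2}\sqrt{y^2+(\xi-E)^2}$. So (5) follows from
$$(x^2+y^2)\big(y^2+(\xi-E)^2\big)\le(1+\eta)^2y^2(x+\xi)^2.$$
We have $(x^2+y^2)(y^2+\xi^2)=y^2(x+\xi)^2+(y^2-x\xi)^2$ and $(\xi-E)^2\le\xi^2-\xi E$. It therefore suffices to find $y$ with
$$(y^2-x\xi)^2\le2\eta y^2(x+\xi)^2+(x^2+y^2)\,\xi E.\tag{6}$$

If $g\le1/2$, then $x\ge1/3$. Round $\sqrt{x\xi}$ up to a point $y=j/n$. The left side of (6) is at most $4y^2/n^2\le2\eta y^2/9$, as required.

Now let $E=E(\xi)\le\xi$. Inequality (6) is homogeneous, so we multiply $x,\xi,y,E$ by $K$ and keep the same names. In these units $E=\eta(1+\xi^{5/3})\le\xi$, and the points $(j/n)^2$ and $(n/j)^4$ are available for $y$. Put $v=\sqrt{x\xi}$.

*Case $v\le n^{-2}$.* Take $y=n^{-2}$. The left side of (6) is at most $y^4$. The right side is at least $y^2E^2\ge y^2\eta^2\ge y^4$.

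*Case $v\ge n^4$.* Take $y=n^4$. From $E\le\xi$ we get $\xi\le\eta^{-3/2}\le n^3$, so $\xi^2\le\eta y^2$. The left side is at most $x^2\xi^2\le\eta y^2x^2$.

*Case $n^{-2}<v<n^4$.* Round $v$ up to the next of these points $y$.

- If $(j/n)^2\le v\le((j+1)/n)^2$, then $y-v\le3j/n^2\le3v^{1/2}/n$.
- If $(n/(j+1))^4\le v\le(n/j)^4$, then $y-v\le15v/j\le30v^{5/4}/n$.

In both situations $y\le16v$. The left side of (6) is thus at most
$$17^2\cdot30^2\,n^{-2}v^2\max\{v,v^{5/2}\}\le\eta v^2\max\{v,v^{5/2}\}.$$
Since $y\ge v$, the right side is at least $\eta v^2\big[2(x+\xi)^2+(x+\xi)(1+\xi^{5/3})\big]$. The bracket is at least $x+\xi\ge v$. It is also at least
$$x^2+x\xi^{5/3}\ge(x^2)^{1/4}(x\xi^{5/3})^{3/4}=v^{5/2}.\qquad∎$$

### C.2 Removing All Outside Arms

Allow lists to contain blanks $(0,1)$. Deleting blanks and filling the end of the list with unused pool arms cannot reduce the reward. Let $\tilde R$ be the reward when $r_i$ is replaced by $\tilde r_i=(1+\eta)r_i$ for pool arms, with all other parameters unchanged. Then $\tilde R\le2R^\star$.

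Let $N(\pi)$ count the arms of $\pi$ outside the pool. Choose $\pi$ to maximize
$$J(\pi)=\tilde R(\pi)-3000\,\eta R^\star\,(N(\pi)/K)^{1/3}.$$
Comparison with an optimal list gives
$$\tilde R(\pi)\ge(1-3000\eta)R^\star.\tag{7}$$
If $N(\pi)=0$, go to Step 4. Otherwise put $\nu=N(\pi)/K$, and let $f$ be the first position holding an outside arm.

Let $V_m$ be the suffix values under $\tilde R$, and define
$$S_m=P_mV_m,\qquad G_m=P_m(V_m-V_{m+1}).$$
Here $S_m\le2R^\star$ is the contribution of positions $m,\dots,K$, and $G_m$ is the loss from blanking position $m$. The sequence $S_m$ is nonincreasing, and $S_m-S_{m+1}\ge G_m$.

**Step 1: each outside arm is costly to replace.** Let $(r,g)$ be an outside arm at position $m$. By the maximality of $J$ and the concavity of the cube root, replacing it by a blank or an unused pool arm lowers $\tilde R$ by at least
$$\Delta\triangleq1000\,\eta R^\star\nu^{-2/3}/K>0.$$
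In particular $G_m>0$. Put $\lambda=V_{m+1}/V_m\in[0,1)$ and $\xi_m=\frac{1-\lambda}{1+\lambda}$. Then
$$\frac{w_mr}{1-\lambda g}=V_m,\qquad S_m\xi_m\le G_m\le2S_m\xi_m.$$

For each score, $K$ pool arms rank above this arm, and $\pi$ uses at most $K-1$ of them. Whenever Lemma 3 applies, it therefore supplies an unused pool arm with $w_m\tilde r'+g'V_{m+1}\ge V_m(1-2E)$. The exchange loses at most $2S_mE$. This forces $g>1/2$, since otherwise we could take $E=0$.

It also gives $\Delta\le2S_mE(\xi_m)$ when $E(\xi_m)\le\xi_m$. When $E(\xi_m)>\xi_m$, blanking gives the same bound. Hence
$$500R^\star\nu^{-2/3}\le S_m+(KG_m)^{5/3}S_m^{-2/3}.$$
With $Z\triangleq498R^\star\nu^{-2/3}$, we obtain
$$KG_m\ge Z^{3/5}S_m^{2/5}.\tag{8}$$

**Step 2: the first outside arm has a large gain.** At each outside position, concavity and (8) give
$$S_m^{3/5}-S_{m+1}^{3/5}\ge\tfrac35S_m^{-2/5}G_m\ge\tfrac35Z^{3/5}/K.$$
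Summing yields $S_f^{3/5}\ge\frac35\nu Z^{3/5}$. By (8), $KG_f\ge(3\nu/5)^{2/3}Z>350R^\star$. Therefore
$$KS_f\,\xi_f>175R^\star,\qquad\text{and in particular}\quad K\xi_f>1.\tag{9}$$

**Step 3: the suffix from $f$ is negligible.** Let $\xi'=\min\{\xi_f,1/(\eta K)\}$ and $\lambda'=\frac{1-\xi'}{1+\xi'}$. Then $\lambda'\ge V_{f+1}/V_f$. Since $1\le K\xi'\le1/\eta$, we have $E(\xi')\le(\eta+\eta^{1/3})\xi'\le\xi'/2$.

Apply Lemma 3 to the arm at $f$, with parameter $\lambda'$. It supplies an unused pool arm with
$$w_f\tilde r'\ge V_f\big[\lambda'(1-g')+\tfrac12(1-\lambda')\big]\ge(1-g')V_{f+1}+\tfrac12V_f\xi'.$$
Insert this arm directly after position $f$. For the moment, give it weight $w_f$ and let all other entries keep their weights. Since $g_{\pi(f)}>1/2$, the value rises by at least $S_f\xi'/4$.

We now turn these $K+1$ entries into a valid list. Split them into four consecutive blocks of length at most $\lfloor K/2\rfloor$. A block played at the head of a list has all weights at least $1/2$. So each block contributes at most $4R^\star$ to the unweighted sum $\sum_jP_j\tilde r_j$ of the extended list, and this sum is at most $16R^\star$.

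Delete the entry with the smallest term in the sum, which loses at most $16R^\star/K$. No remaining entry has its reach probability reduced. Restoring the true weights lowers each weight by at most $\tau\le1/K$, which loses at most another $16R^\star/K$.

The number of outside arms has not increased. Maximality of $J$ therefore gives $KS_f\xi'\le128R^\star$. By (9), $\xi'\ne\xi_f$. So $\xi'=1/(\eta K)$, and $S_f\le128\eta R^\star$.

**Step 4: conclusion.** If $\pi$ has outside arms, blank all positions from $f$ onward. Only pool arms remain. By (7), their true reward is at least
$$\frac{1-3128\eta}{1+\eta}R^\star\ge(1-3129\eta)R^\star.$$
Since $3129\eta<1/2$ and $\eta=O(d^{-2})$, the theorem follows. ∎

## D. Proof of Theorem 4

Call a round good if $|\hat r_i-r_i|\le\rho_i$ and $|\hat\delta_i-\delta_i|\le\rho_i$ for all $i$. By Hoeffding's inequality and a union bound over sample counts, a round is bad with probability at most $4LT^{-3}$. Bad rounds thus contribute at most $L$ to the expected regret.

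In a good round, $\bar r_i-r_i$ and $\delta_i-\bar\delta_i$ both lie in $[0,\min\{1,2\rho_i\}]$. Let $\bar R$ and $\bar V_m$ refer to the optimistic instance. Unrolling the suffix recursion gives, for every $\pi$,
$$\bar R(\pi)-R(\pi)=\sum_mP_m\Big[(w_m-\bar V_{m+1})(\bar r-r)_{\pi(m)}+\bar V_{m+1}(\delta-\bar\delta)_{\pi(m)}\Big].$$
Since $0\le\bar V_{m+1}\le w_m\le1$, this lies between $0$ and $\sum_mP_m\min\{1,2\rho_{\pi(m)}\}$. Corollary 1, applied to the optimistic instance, now gives
$$R^\star-R(\pi_t)\le\beta^\star+\sum_mP_m\min\{1,2\rho_{\pi_t(m)}\}.$$
Here $P_m$ is the conditional probability that position $m$ is reached. An arm reached $N_i$ times in total contributes at most $1+4\sqrt{2N_i\log T}$. Summing over arms, with $\sum_iN_i\le KT$, proves the bound. For the pooled version, use Theorem 3 in place of Corollary 1. ∎

## E. Proof of Theorem 5

**The instance.** Fix any $d$ scores. Put $\varepsilon=10^{-3}$, $\sigma=\varepsilon/2$, $r_0=3/(K+2)$ and $\rho=1/(8000d)$. Let $\mathcal T$ be the grid of spacing $\rho$ on $[1,6]$. For $t\in\mathcal T$, set
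$$u_t=\varepsilon r_0t,\qquad r_t=r_0\big(1+\varepsilon(6t-t^2/2)\big).$$
Include $K$ consecutively indexed copies of each type $(\sigma r_t,1-u_t)$. Add one unscreened arm $(\sigma\zeta,0)$, where $\zeta\in[1,1.1]$ will be chosen later. These are valid arms, and
$$r_t\le\min\{0.8,\ 3.1/K\},\qquad Ku_t\le0.02.$$
We measure rewards in units of $\sigma$.

Apart from the unscreened arm, each score nominates copies of only one type, and that type does not depend on $\zeta$. Let $\mathcal T'$ be the set of nominated types, so $|\mathcal T'|\le d$. The pool's optimum is at most $V_1$, where $V_{K+1}=0$ and
$$V_m=\max\Big\{w_m\zeta,\ \max_{t\in\mathcal T'}\big[w_mr_t+(1-u_t)V_{m+1}\big]\Big\}.\tag{10}$$
Note that $V_m\le w_m(\zeta+K\max_tr_t)\le5w_m$.

**Early positions.** Let $m_0=\lceil K/4\rceil$ and $K'=\max\{K,3\}$, so that $\tau\le1/K'$. For every $K\ge2$,
$$m_0+1\le\min\{K,\tfrac23K'\},\qquad K'-m_0\ge\tfrac25(K+2).$$
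Thus $w_{m+1}\ge1/3$ and $w_mr_0\ge1.2\tau$ for all $m\le m_0$. For such $m$, put $z_m=6-V_{m+1}/w_m\in[1,6]$. Then
$$w_mr_t+(1-u_t)V_{m+1}=V_{m+1}+w_mr_0\Big[1+\frac\varepsilon2\big(z_m^2-(t-z_m)^2\big)\Big].\tag{11}$$
The bracket is at least $1-12\varepsilon$. So (11) is at least $w_{m+1}\zeta+1.1\tau\ge w_m\zeta$. Hence, for $m\le m_0$, the maximum in (10) is attained by the type in $\mathcal T'$ nearest to $z_m$.

**Dependence on $\zeta$.** Let $k$ be the last position with $w_k\ge0.01$, so $k\ge m_0+1$. We claim that $V_j=w_j\zeta$ for $k\le j\le K$. This holds at $j=K$, because $r_t<\zeta$.

If $k\le j<K$, then $\tau>0.99/K$ and $w_j<0.01+\tau$. So $w_jr_t\le0.031/K+0.8\tau\le\tau$. It follows that $w_jr_t+w_{j+1}\zeta\le w_j\zeta$, and backward induction proves the claim.

For $m\le m_0$, the value $V_{m+1}$ is therefore a maximum over lists that use the unscreened arm by position $k$. Each such list has a value affine in $\zeta$, with slope at least $0.98\cdot0.01>1/200$. So $z_m$ decreases in $\zeta$ at rate at least $1/200$.

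The set of $\zeta$ with $\operatorname{dist}(z_m,\mathcal T')<\rho$ thus has measure at most $400d\rho=0.05$, half the length of $[1,1.1]$. By averaging, we can choose $\zeta$ such that $\operatorname{dist}(z_m,\mathcal T')\ge\rho$ for at least $m_0/2$ positions $m\le m_0$.

**A better list.** At each position $m\le m_0$, play the type in the full grid $\mathcal T$ nearest to $z_m$. Afterwards, follow a list attaining $V_{m_0+1}$. This is feasible, since every type has $K$ copies.

By (11) and telescoping, the reward of this list exceeds $V_1$ by
$$\sum_{m\le m_0}P_mw_mr_0\,\frac\varepsilon2\Big[\operatorname{dist}(z_m,\mathcal T')^2-\operatorname{dist}(z_m,\mathcal T)^2\Big].$$
Every bracket is nonnegative, and at least $m_0/2$ of them are at least $\frac34\rho^2$. Also $P_m\ge0.98$, $w_m\ge1/3$ and $m_0r_0\ge3/8$. The sum is therefore at least $\varepsilon\rho^2/50$. Since $V_1\le5$, we conclude that $\Gamma_d\ge1+\varepsilon\rho^2/250=1+c_0/d^2$. ∎
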